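# A short convergence proof for the generalized super-memory gradient projection method of strongly sub-feasible directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jian, Zeng and Tang proved that every accumulation point of their generalized super-memory gradient projection method is a KKT point. They assume continuously differentiable functions, linearly independent gradients of the active and most violated constraints, and working-set tolerances bounded away from zero. We give a shorter, self-contained proof under the same assumptions. It rests on one estimate: the slope of each constraint along the unscaled search direction, plus the optimality measure, is at most a locally uniform multiple of that constraint's slack. All constraint tests in the line search then follow from a single inequality, and no limiting working set, projection or direction is needed. The same lemmas give the strong convergence theorem. They also show that, under these assumptions, an isolated accumulation point is the limit of the whole sequence even when boundedness is not assumed.

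*Keywords:* Inequality constraints; Generalized gradient projection; Super-memory gradient; Strongly sub-feasible directions; Global and strong convergence

## 1. Introduction

The problem studied here is

$$
(\mathrm P)\qquad \min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\quad j\in J=\{1,\dots,m\},
$$

with $f,g_j:\mathbb R^n\to\mathbb R$. Write $X$ for its feasible set and $\psi(x)=\max\{0;\ g_j(x),\ j\in J\}$ for the constraint violation. A point $x\in X$ is a KKT point if some $u\in\mathbb R^m$ satisfies

$$
\nabla f(x)+\sum_{j\in J}u_j\nabla g_j(x)=0,\qquad u_j\ge0,\quad u_jg_j(x)=0\quad (j\in J).
$$

Gradient projection methods, which go back to Rosen [2], obtain a search direction for (P) from an explicit formula. Super-memory gradient methods [3] arose in unconstrained optimization and enrich the direction with data from several earlier iterations. Infeasible starting points can be handled by the combined Phase I–Phase II methods of Polak, Trahan and Mayne [4]. They can also be handled by Jian's methods of strongly sub-feasible directions [5], in which a constraint stays satisfied once it has been satisfied.

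Jian, Zeng and Tang [1] brought these techniques together in one algorithm. Their main result is its global convergence [1, Theorem 3.1], which they supplement with strong convergence [1, Theorem 4.1]. Their proof is the only one for this algorithm that we know of.

That proof reaches global convergence after nine auxiliary statements. It freezes four index sets along nested subsequences, constructs limits of the matrices, multipliers and directions, and re-derives the direction estimates at the limit. The line search is examined twice, the second time with four cases for the constraints. Strong convergence takes a further compactness lemma and a second descent argument.

Our proof uses four lemmas for both theorems. Let $p$ be the search direction before scaling, $\rho$ the optimality measure, and $h_j\ge 0$ the slack of constraint $j$, all defined in Section 2. The central estimate is

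$$
\nabla g_j(x)^Tp+\rho\le C\,h_j\qquad\text{for every } j\in J. \tag{1.1}
$$

Inequalities of this form are well known as constraints of direction-finding subproblems. They occur in the method of Topkis and Veinott [6], in its infeasible-start extensions [4,7], and in control-barrier methods [8,9]. The way we turn (1.1) into a step-size bound is also familiar from that setting; see, for example, [9, Proposition 1], where the gradients are Lipschitz and the iterates feasible. Our observation is that the explicit direction of [1] satisfies (1.1) automatically, even for constraints outside its working set.

The argument is simplified in three ways.

- Estimate (1.1) treats active, inactive, satisfied and violated constraints together in the line search. One lemma shows both that the search terminates and that it makes uniform progress.
- One continuous quadratic form bounds the inverse matrices for all working sets at once. Thus no index set is frozen, and the only further subsequence taken is one along which the multipliers converge.
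- The optimality measure is shown to vanish along every bounded subsequence. Both theorems follow from this fact, and convergence to an isolated accumulation point no longer needs a boundedness assumption.

From [1] we keep the algebra behind the slopes of $p$, and the use of $f$ or $\psi$ as a merit function according to whether feasibility is reached. These steps are proved again below, and no result of [1] is invoked.

Section 2 states the algorithm and derives its basic estimates. Global convergence is proved in Section 3 and strong convergence in Section 4. Numerical experiments with the algorithm can be found in [1].

## 2. Description of algorithm

Norms are Euclidean and $E$ is the identity matrix. At an iterate $x^k$, let

$$
J_-^k=\{j\in J\mid g_j(x^k)\le0\},\qquad J_+^k=\{j\in J\mid g_j(x^k)>0\},
$$

and give every constraint the nonnegative *slack*

$$
h_j^k=\begin{cases}\psi(x^k)-g_j(x^k),& j\in J_+^k,\\ -g_j(x^k),& j\in J_-^k.\end{cases} \tag{2.1}
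$$

Tolerances $\varepsilon_k,\delta_k>0$ determine the working set

$$
I^k=\{j\in J_+^k\mid h_j^k\le\varepsilon_k\}\cup\{j\in J_-^k\mid h_j^k\le\delta_k\}. \tag{2.2}
$$

The following two assumptions of [1] are in force throughout.

**Assumption A1.** Each of $f,g_1,\dots,g_m$ is of class $C^1$ on $\mathbb R^n$.

**Assumption A2.** At every $x\in\mathbb R^n$, the gradients $\nabla g_j(x)$ indexed by
$$I_0(x)=\{j\in J\mid g_j(x)=0\ \text{ or }\ g_j(x)=\psi(x)\}$$
are linearly independent.

The set $I_0(x)$ is written $I(x,0,0)$ in [1]. Define

$$
N_k=(\nabla g_j(x^k),\ j\in I^k),\qquad H_k=\operatorname{diag}(h_j^k,\ j\in I^k),\qquad M_k=N_k^TN_k+H_k. \tag{2.3}
$$

**Lemma 2.1.** *Let A1 and A2 hold. For each compact set $D\subset\mathbb R^n$ there is $a>0$ such that $M_k$ is positive definite and $\|M_k^{-1}\|\le1/a$ whenever $x^k\in D$.*

**Proof.** For $x\in\mathbb R^n$ and $y\in\mathbb R^m$, consider the continuous function

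$$
Q(x,y)=\Big\|\sum_{j\in J}y_j\nabla g_j(x)\Big\|^2+\sum_{j\in J}\min\{|g_j(x)|,\ \psi(x)-g_j(x)\}\,y_j^2 .
$$

Each minimum is nonnegative, and it vanishes exactly when $j\in I_0(x)$. So $Q(x,y)=0$ forces $y$ to be supported on $I_0(x)$, and then $y=0$ by A2. By compactness, $Q\ge a>0$ on $D\times\{\|y\|=1\}$.

At $x=x^k$ the $j$th minimum is at most $h_j^k$. Extending a vector $y$ indexed by $I^k$ by zeros, we get $y^TM_ky\ge Q(x^k,y)\ge a\|y\|^2$. $\square$

We may therefore form the generalized projection, which is symmetric, and the multiplier estimate:

$$
B_k=M_k^{-1}N_k^T,\qquad P_k=E-N_kB_k,\qquad u^k=-B_k\nabla f(x^k). \tag{2.4}
$$

If $I^k$ is empty, then $P_k=E$ and all terms indexed by $I^k$ are absent. The projected gradient is

$$
q^k=P_k\nabla f(x^k)=\nabla f(x^k)+N_ku^k. \tag{2.5}
$$

With $\gamma\in(0,1)$ and $e=(1,\dots,1)^T$, the optimality measure is

$$
\rho_k=\frac{\gamma\|q^k\|^2+\omega_k+\psi(x^k)}{1+|e^Tu^k|},\qquad
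\omega_k=\sum_{j\in I^k}\max\{-u_j^k,\ u_j^kh_j^k\}. \tag{2.6}
$$

Every summand of $\omega_k$ is nonnegative, so $\rho_k\ge0$.

The previous $t$ iterations enter through the memory term

$$
z^k=\sum_{r=1}^t\big(\alpha_k^r\nabla f(x^{k-r})+\beta_k^rd^{k-r}\big),
$$

in which vectors with negative iteration index are zero. For a parameter $\epsilon\in[0,1]$, the coefficient intervals [1, (2.14)] ensure that

$$
\sum_r|\alpha_k^r|\,\|\nabla f(x^{k-r})\|\le\epsilon(1-\gamma)\|q^k\|,\qquad
\sum_r|\beta_k^r|\,\|d^{k-r}\|\le(1-\epsilon)(1-\gamma)\|q^k\|.
$$

Hence

$$
\|z^k\|\le(1-\gamma)\|q^k\|. \tag{2.7}
$$

We use no other property of the memory term, so $z^k$ may be any vector satisfying (2.7). For a fixed $\xi>0$, the search direction is

$$
d^k=\rho_k^{\xi}p^k,\qquad p^k=P_k\big(z^k-\nabla f(x^k)\big)+B_k^Tv^k, \tag{2.8}
$$

where, for $j\in I^k$,

$$
v_j^k=\begin{cases}-1-\rho_k,&u_j^k<0,\\ h_j^k-\rho_k,&u_j^k\ge0.\end{cases} \tag{2.9}
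$$

Call a set $K$ of iteration indices *regular* if $\{x^k\}_{k\in K}$ is bounded and there is $\delta>0$ with $\varepsilon_k,\delta_k\ge\delta$ for all $k\in K$. A single index always forms a regular set.

**Lemma 2.2.** *Let A1 and A2 hold and let $K$ be regular. There is $C>0$ such that, for all $k\in K$, we have $\|u^k\|\le C$, $\|p^k\|\le C$ and*

$$
\nabla f(x^k)^Tp^k+\rho_k\le\psi(x^k), \tag{2.10}
$$

$$
\nabla g_j(x^k)^Tp^k+\rho_k\le C\,h_j^k\qquad(j\in J). \tag{2.11}
$$

**Proof.** Suppress $k$ and the argument $x^k$, and put $y=M^{-1}\big(N^T(z-\nabla f)-v\big)$. The gradients, the slacks and $\psi$ are bounded on $K$, and so is $M^{-1}$ by Lemma 2.1. By (2.4)–(2.9), the same is then true of $B,P,u,q,\rho,z,v,p$ and $y$, in that order.

Since $Mu=-N^T\nabla f$, we have $N^Tq=-Hu$. Therefore

$$
\nabla f^Tq=(q-Nu)^Tq=\|q\|^2+u^THu\ge\|q\|^2 .
$$

Also $u^Tv=\omega-\rho\,e^Tu$ by (2.9). Using (2.7) and then (2.6), we obtain

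$$
\nabla f^Tp=q^T(z-\nabla f)-u^Tv\le-\gamma\|q\|^2-\omega+\rho\,|e^Tu|=\psi-\rho ,
$$

which is (2.10).

Next, $p=z-\nabla f-Ny$, so $N^Tp=v+My-N^TNy=v+Hy$. For $j\in I$ we have $v_j+\rho\le h_j$, and for $j\notin I$ we have $h_j>\delta$. Thus

$$
\nabla g_j^Tp+\rho\le
\begin{cases}(1+y_j)\,h_j,& j\in I,\\[2pt] \delta^{-1}|\nabla g_j^Tp+\rho|\;h_j,& j\notin I.\end{cases}
$$

The coefficients of $h_j$ are bounded on $K$, which proves (2.11). $\square$

The method of [1] can now be stated.

**Algorithm**

*Parameters:* $\gamma,\mu,\theta\in(0,1)$, $\ \bar\mu\ge1-\mu$, $\ \xi>0$.

**Step 0.** Take any $x^0\in\mathbb R^n$ and put $k=0$.

**Step 1.** Select $\varepsilon_k,\delta_k>0$ and form $I^k$ by (2.1)–(2.2).

**Step 2.** Evaluate (2.3)–(2.6). Stop if $\rho_k=0$.

**Step 3.** Select $z^k$ satisfying (2.7) and form $d^k$ by (2.8)–(2.9).

**Step 4.** Put $\sigma_k=1$ if $x^k\in X$, and select any $\sigma_k\ge0$ otherwise. Let $\lambda_k$ be the largest $\lambda\in\{1,\theta,\theta^2,\dots\}$ for which

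$$
\sigma_kf(x^k+\lambda d^k)\le\sigma_k\big(f(x^k)+\mu\lambda\nabla f(x^k)^Td^k+\bar\mu\lambda\rho_k^\xi\psi(x^k)\big), \tag{2.12}
$$

$$
g_j(x^k+\lambda d^k)\le\psi(x^k)-\mu\lambda\rho_k^{1+\xi}\qquad(j\in J_+^k), \tag{2.13}
$$

$$
g_j(x^k+\lambda d^k)\le0\qquad(j\in J_-^k). \tag{2.14}
$$

**Step 5.** Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one and return to Step 1.

**Lemma 2.3.** *Let A1 and A2 hold, let $K$ be regular and let $\eta>0$. There is $\kappa>0$ such that, for every $k\in K$ with $\rho_k\ge\eta$, Step 4 terminates and $\lambda_k\rho_k^{1+\xi}\ge\kappa$.*

**Proof.** Take $C$ from Lemma 2.2 and suppress $k$ again. The gradients are uniformly continuous on bounded sets, and $\|p\|\le C$. The mean value theorem therefore gives $\bar s\in(0,1/C]$, independent of $k\in K$, such that

$$
\varphi(x+sp)\le\varphi(x)+s\nabla\varphi(x)^Tp+(1-\mu)s\eta
$$

for $0<s\le\bar s$ and each $\varphi\in\{f,g_1,\dots,g_m\}$.

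Suppose that $\rho\ge\eta$ and $s:=\lambda\rho^\xi\le\bar s$, and note that $\lambda d=sp$. By (2.11) and $sC\le1$, every $j\in J$ satisfies

$$
g_j(x+sp)\le g_j(x)+s(Ch_j-\rho)+(1-\mu)s\rho\le g_j(x)+h_j-\mu s\rho .
$$

Since $g_j(x)+h_j$ equals $\psi(x)$ on $J_+$ and $0$ on $J_-$, this gives both (2.13) and (2.14). By (2.10),

$$
f(x+sp)-f(x)-\mu s\nabla f(x)^Tp\le(1-\mu)s\big(\nabla f(x)^Tp+\rho\big)\le\bar\mu s\psi(x),
$$

which gives (2.12).

Thus every trial value with $\lambda\rho_k^\xi\le\bar s$ is accepted, and Step 4 terminates. Either $\lambda_k=1$ or $\lambda_k/\theta$ was rejected, so $\lambda_k\rho_k^\xi\ge\min\{\eta^\xi,\theta\bar s\}$. Take $\kappa=\eta\min\{\eta^\xi,\theta\bar s\}$. $\square$

**Remark 1.** Taking $K=\{k\}$ and $\eta=\rho_k$ shows that the algorithm is well defined under A1 and A2.

## 3. Global convergence analysis

As in [1], we now prevent the tolerances from shrinking to zero.

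**Assumption A3.** The tolerances $\varepsilon_k$ and $\delta_k$ have a positive lower bound for all large $k$.

Each tolerance is positive, so under A3 there is a positive lower bound valid for all $k$. Hence $K$ is regular whenever $\{x^k\}_{k\in K}$ is bounded.

**Lemma 3.1.** *Let A1–A3 hold. If $K$ is an infinite set of iteration indices and $\{x^k\}_{k\in K}$ is bounded, then $\rho_k\to0$ along $K$.*

**Proof.** Put $\Phi=f$ if some iterate is feasible, and $\Phi=\psi$ otherwise. We claim that

$$
\Phi(x^{k+1})\le\Phi(x^k)-\mu\lambda_k\rho_k^{1+\xi}\qquad\text{for all large }k. \tag{3.1}
$$

In the first case, all later iterates are feasible by (2.14), and (3.1) follows from (2.12) and (2.10). In the second case, $0<\psi(x^{k+1})=g_j(x^{k+1})$ for some $j$. This $j$ lies in $J_+^k$ by (2.14), so (2.13) gives (3.1).

The sequence $\{\Phi(x^k)\}$ is eventually decreasing and is bounded along $K$, so it converges. Summing (3.1) yields $\sum_k\lambda_k\rho_k^{1+\xi}<\infty$. By Lemma 2.3, for each $\eta>0$ only finitely many $k\in K$ can have $\rho_k\ge\eta$. $\square$

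**Theorem 3.1** ([1, Theorem 3.1]). *Let A1–A3 hold. If the algorithm stops, its last iterate is a KKT point of* (P). *Otherwise it produces an infinite sequence, all of whose accumulation points are KKT points of* (P).

**Proof.** Extend $u^k$ by zeros to a vector in $\mathbb R^m$. Suppose that $x^k\to x^*$ along an infinite set $K$. By Lemma 2.2 we may assume that $u^k\to u^*$ along $K$, and by Lemma 3.1 we have $\rho_k\to0$ along $K$.

The denominator in (2.6) is bounded, so each nonnegative term of the numerator tends to zero. In particular $\psi(x^*)=0$, that is, $x^*\in X$. Since $0\le g_j(x^k)+h_j^k\le\psi(x^k)$, it follows that $h_j^k\to-g_j(x^*)$. The limits $q^k\to0$ and $\omega_k\to0$ now give

$$
\nabla f(x^*)+\sum_{j\in J}u_j^*\nabla g_j(x^*)=0,\qquad
\max\{-u_j^*,\ -u_j^*g_j(x^*)\}=0\quad(j\in J).
$$

Hence $u_j^*\ge0$ and $u_j^*g_j(x^*)\ge0$. As $g_j(x^*)\le0$, the last product is zero. So $x^*$ is a KKT point.

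If the algorithm stops at $x^k$, then $\rho_k=0$, and the preceding argument applies to the constant sequence $(x^k,u^k)$. $\square$

## 4. Strong convergence

In this section the algorithm is assumed to produce an infinite sequence. The strong convergence theorem of [1] uses one more hypothesis.

**Assumption A4.** All iterates lie in a bounded set.

The next statement contains [1, Theorem 4.1]. Its third part is slightly stronger, because it assumes neither A4 nor $\|x^{k+1}-x^k\|\to0$.

**Theorem 4.1.** *Let A1–A3 hold.*

1. *Under A4 there is $c_0>0$ such that $\rho_k^\xi\ge c_0\|d^k\|$ for all $k$. Moreover, with $c=c_0^{1+1/\xi}$,*
$$
\nabla f(x^k)^Td^k\le-c\,\|d^k\|^{1+1/\xi}\qquad\text{whenever }\psi(x^k)=0 .
$$
2. *Under A4, $\|x^{k+1}-x^k\|\to0$.*
3. *If $x^*$ is an isolated point of the set of accumulation points of $\{x^k\}$, then $x^k\to x^*$.*

**Proof.** Let $K$ be infinite with $\{x^k\}_{k\in K}$ bounded. Since $\lambda_k\le1$, Lemmas 2.2 and 3.1 give

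$$
\|x^{k+1}-x^k\|\le\|d^k\|\le C\rho_k^\xi\quad(k\in K),\qquad \rho_k\to0\ \text{ along }K. \tag{4.1}
$$

Under A4, take $K$ to be the set of all indices. Then (4.1) proves part 2, and also the first inequality of part 1 with $c_0=1/C$. If $\psi(x^k)=0$, then (2.10) gives

$$
\nabla f(x^k)^Td^k\le-\rho_k^{1+\xi}\le-(c_0\|d^k\|)^{1+1/\xi},
$$

which completes part 1.

For part 3 we use a standard trapping argument (cf. Moré and Sorensen [10, Lemma 4.10]). Choose $R>0$ so that $x^*$ is the only accumulation point in the closed ball of radius $2R$ about $x^*$. The set $K=\{k\mid\|x^k-x^*\|<R\}$ is infinite, and (4.1) gives $\|x^{k+1}-x^*\|<2R$ for all large $k\in K$.

The compact shell $\{x\mid R\le\|x-x^*\|\le2R\}$ contains no accumulation point, so it contains $x^k$ for only finitely many $k$. Hence $k+1\in K$ for every large $k\in K$, and $K$ contains all large indices. The sequence is therefore bounded and has $x^*$ as its only accumulation point, so it converges to $x^*$. $\square$
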